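\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Kk}{\left(\frac{1}{2}K\right)_{\kappa}}

\newtheorem{thm}{Theorem}[section]
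\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large \textbf{Shape Theory via SV Decomposition:\\
A Short Proof of the Cone and Disk Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the cone and disk densities found by D\'{\i}az-Garc\'{\i}a
and Caro-Lopera for non central, non isotropic elliptical models. Their derivation
rests on integral formulae of James and of Davis. Here a single averaging principle,
immediate from the definition of the zonal polynomials, yields the first formula and
makes the second unnecessary. The conditions on the generator are made explicit, and
the restriction on the number of landmarks in the disk density is removed.
\end{abstract}

\section{Introduction and the averaging principle}

Exact shape distributions were first studied for Gaussian landmarks, see
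\citet{GM93}. In the approach of \citet{LK93} they lead to the singular values of a
random matrix, hence to the latent roots of a non central Wishart matrix and to the
invariant polynomials of \citet{d79,d80}. The Gaussian model is treated in
\citet{dgm97}, and elliptical models in \citet{dgr03} and \citet{dg06}. The closest
work is \citet{DC10}, whose main results are proved again in this paper.

First we fix the model. A figure of $N$ landmarks in $K$ dimensions is a matrix
$$
  \bX\sim\mathcal{E}_{N\times K}(\bmu_{\bX},\bSig_{\bX},\bTh,h),
$$
with $\bSig_{\bX}$ and $\bTh$ positive definite. Put
$$
  p=N-1,\qquad n=\min(p,K),\qquad d=pK=n(N+K-n-1).
$$
Let $\bL:p\times N$ have orthonormal rows orthogonal to $(1,\ldots,1)$, and write
$\bmu=\bL\bmu_{\bX}$, $\bSig=\bL\bSig_{\bX}\bL'$ and
$\bOm=\bSig^{-1}\bmu\bTh^{-1}\bmu'$. The centred figure
$\bY=\bL\bX\bTh^{-1/2}$ has density
\begin{equation}\label{eq:model}
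  f(\bY)=|\bSig|^{-K/2}\,h\left(\omega+\tr\bA\bY\bY'-2\tr\bB'\bY\right),
\end{equation}
where
$$
  \omega=\tr\bOm,\qquad \bA=\bSig^{-1},\qquad \bB=\bSig^{-1}\bmu\bTh^{-1/2}.
$$
We also write $\bR=\bB\bB'=\bOm\bSig^{-1}$. Let $\bD=\diag(D_{1},\ldots,D_{n})$
contain the singular values of $\bY$ in decreasing order, let $r=\|\bD\|$ be its
Frobenius norm, and let $\bW=\bD/r$. The \emph{cone density} is the density of $\bD$.
The \emph{disk density} is the density of the polar angles $\bu$ of $\bW$.

\citet{DC10} reach the cone density in two rounds. They extend an integral of
\citet{J64} to the Stiefel manifold and expand $h$, which gives the joint density of
the singular values and the left singular vectors. They then expand every derivative
of $h$ again and apply two theorems of \citet[eqs.~(4.13) and (5.1)]{d80}. The first
evaluates an integral with four matrix arguments as a sum of products of invariant
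polynomials, and the second collapses one factor of each product to a zonal
polynomial. Our proof keeps the classical change of variables, but it has only one
expansion, no intermediate density, and neither of those two theorems. The idea is to
decompose the integrand \emph{before} integrating, into pieces which the integration
merely multiplies by constants.

We need the definitions of the polynomials that appear in the result. An invertible
$m\times m$ matrix $\bT$ acts on polynomials in one or two symmetric $m\times m$
matrices by
$$
  (\bT\cdot P)(\bS_{1},\bS_{2})=P(\bT'\bS_{1}\bT,\bT'\bS_{2}\bT).
$$
A polynomial is \emph{invariant} if it is fixed by the orthogonal group
$\mathcal{O}(m)$.

\medskip
\noindent\emph{Zonal polynomials} \citep{J61,J64,GR87}. The homogeneous polynomials of
degree $t$ in $\bS$ are the direct sum of non isomorphic irreducible subspaces
$\cP_{\kappa}$, one for each partition $\kappa=(k_{1},\ldots,k_{m})$ of $t$. The space
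$\cP_{\kappa}$ contains
$$
  q_{\kappa}(\bS)=\prod_{i=1}^{m}(\delta_{i}/\delta_{i-1})^{k_{i}},
$$
where $\delta_{i}$ is the $i$-th leading principal minor of $\bS$ and $\delta_{0}=1$.
The invariants of $\cP_{\kappa}$ are the multiples of one polynomial $C_{\kappa}$,
scaled so that $(\tr\bS)^{t}=\sum_{\kappa}C_{\kappa}(\bS)$, and
$C_{\kappa}(\bI_{m})>0$. The value $C_{\kappa}(\bS)$ depends only on the non zero
eigenvalues of $\bS$, whatever $m$ is, and it vanishes if $\kappa$ has more parts than
the rank of $\bS$. As usual, $C_{\kappa}$ of a product of matrices is defined through
its eigenvalues, and $(a)_{\kappa}=\prod_{i}(a-\frac{i-1}{2})_{k_{i}}$.

\medskip
\noindent\emph{Invariant polynomials} \citep{d79,d80}. Split
$\cP_{\theta}\otimes\cP_{\kappa}$ into irreducible subspaces. Each summand that
contains a non zero invariant is isomorphic to some $\cP_{\phi}$. The symbol
$\phi\in\theta\cdot\kappa$ runs over these summands, with repetitions, and
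$C_{\phi}^{\theta,\kappa}$ spans the invariants of the summand. The invariant
$C_{\theta}(\bS_{1})C_{\kappa}(\bS_{2})$ is therefore a linear combination of them. In
Davis's normalisation the combination is
\begin{equation}\label{eq:components}
  C_{\theta}(\bS_{1})C_{\kappa}(\bS_{2})=\sum_{\phi\in\theta\cdot\kappa}
  \Delta_{\phi}^{\theta,\kappa}C_{\phi}^{\theta,\kappa}(\bS_{1},\bS_{2}),\qquad
  \Delta_{\phi}^{\theta,\kappa}=
  \frac{C_{\phi}^{\theta,\kappa}(\bI,\bI)}{C_{\phi}(\bI)}.
\end{equation}
For us (\ref{eq:components}) only gives names to the components of its left side. The
value of $\Delta_{\phi}^{\theta,\kappa}$ is never used; see also the remark after
Theorem \ref{th:cone}.

\medskip
Apart from these facts, we quote only the volume of the Stiefel manifold. The
principle behind the proof is the following.

\begin{lem}[Averaging principle]\label{lem:principle}
Let $P$ be an invariant polynomial, in one or two arguments, lying in a subspace
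isomorphic to $\cP_{\phi}$. If $\bU$ is uniform on $\mathcal{O}(m)$, then for every
$\bT:m\times m$
$$
  \E P(\bT'\bU'\bS_{1}\bU\bT,\ \bT'\bU'\bS_{2}\bU\bT)=
  \frac{C_{\phi}(\bT'\bT)}{C_{\phi}(\bI_{m})}\,P(\bS_{1},\bS_{2}).
$$
\end{lem}
\noindent\textit{Proof.} By continuity we may take $\bT$ invertible. The left side is
$\E[(\bU\bT)\cdot P]$, so the assertion involves only the group action and is
preserved by isomorphisms. Hence we may take $P=C_{\phi}\in\cP_{\phi}$. Now
$\E[(\bU\bT)\cdot C_{\phi}]$ is an invariant element of $\cP_{\phi}$, thus a multiple
of $C_{\phi}$. Evaluation at $\bI_{m}$ gives the multiple. \qed

\medskip
This is the classical mean value property of spherical functions, which for
$P=C_{\phi}$ is in \citet{J61,J64}. No novelty is claimed for it, nor for the two
lemmas of the next section. Our contribution is the shorter route to the densities.

Section \ref{sec:densities} proves the cone and disk densities and their isotropic
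versions. Section \ref{sec:central} deals with the central case, and Section
\ref{sec:example} checks the hypotheses for the usual generators.

\section{Cone and disk densities via the averaging principle}\label{sec:densities}

In the statements below, $\bU$ and $\bH$ are independent and uniform on
$\mathcal{O}(p)$ and $\mathcal{O}(K)$, and $\widetilde{\bD}$ is $\bD$ completed with
zeros to a $p\times K$ matrix. The Stiefel manifold $\mathcal{V}_{n,m}$ consists of the
$n\times m$ matrices with orthonormal rows. Its invariant measure $(\bV d\bV')$ has
total mass $2^{n}\pi^{nm/2}/\Gamma_{n}[\frac{1}{2}m]$
\citep[Theorem 2.1.15]{M82}.

The change of variables is standard \citep{J54,dgm97}; we include its proof.

\begin{lem}\label{lem:polar}
If $\bY:p\times K$ has density $f$, then $\bD$ has density
$w(\bD)\E f(\bU\widetilde{\bD}\bH)$ on $D_{1}>\cdots>D_{n}>0$, where
$$
  w(\bD)=\frac{2^{n}\pi^{n(p+K)/2}}
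  {\Gamma_{n}[\frac{1}{2}K]\,\Gamma_{n}[\frac{1}{2}p]}\,
  |\bD|^{p+K-2n}\prod_{i<j}(D_{i}^{2}-D_{j}^{2}).
$$
\end{lem}
\noindent\textit{Proof.} Transposing if necessary, assume $p\geq K=n$. The map
$(\bV,\bD,\bH)\mapsto\bV'\bD\bH$, with $\bV\in\mathcal{V}_{n,p}$, covers almost every
$\bY$ exactly $2^{n}$ times, once for each choice of signs of the singular vectors. By
invariance, its jacobian may be computed at $\bV=(\bI_{n}\ \mathbf{0})$,
$\bH=\bI_{n}$. There $d\bV'=(a_{ij})$ and $d\bH=(b_{ij})$ are skew in the indices
$i,j\leq n$, and the invariant measures are $\bigwedge_{i>j}a_{ij}$ and
$\bigwedge_{i>j}b_{ij}$. We have $dY_{ii}=dD_{i}$, $dY_{ij}=D_{j}a_{ij}$ for $i>n$, and
$$
  dY_{ij}=D_{j}a_{ij}+D_{i}b_{ij},\qquad -dY_{ji}=D_{i}a_{ij}+D_{j}b_{ij}
  \qquad(j<i\leq n).
$$
So the jacobian is $|\bD|^{p-n}\prod_{i<j}(D_{i}^{2}-D_{j}^{2})$. Multiplying by
$2^{-n}$ and by the two volumes gives $w$. \qed

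\medskip
The first use of the principle gives \citet[eq.~(22)]{J64}. The device of identifying
coefficients through Gaussian expectations is classical, see
\citet[Chapter 3]{T84}.

\begin{lem}\label{lem:right}
For fixed $\bB,\bY:p\times K$, the odd moments of $\tr\bB'\bY\bH$ vanish and
$$
  \E\frac{(2\tr\bB'\bY\bH)^{2t}}{(2t)!}=
  \sum_{\kappa}\frac{C_{\kappa}(\bB\bB'\bY\bY')}{t!\Kk},
$$
where $\kappa$ runs over the partitions of $t$ with at most $n$ parts.
\end{lem}
\noindent\textit{Proof.} The first claim follows from the symmetry $\bH\to-\bH$. For
$\bX:K\times K$, the polynomial $\E(2\tr\bX\bH)^{2t}$ is unchanged by orthogonal
factors on either side of $\bX$. It is thus a symmetric polynomial of degree $t$ in the
squared singular values of $\bX$, and so, for some constants $c_{\kappa}$,
$$
  \E\frac{(2\tr\bX\bH)^{2t}}{(2t)!}=\sum_{\kappa}c_{\kappa}C_{\kappa}(\bX'\bX).
$$
Replace $\bX$ by $\bX\bG$, where $\bG:K\times K$ has independent standard normal
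entries, and average over $\bG$. Since $\tr\bX\bG\bH\sim\mathcal{N}(0,\tr\bX'\bX)$, the
left side becomes
$$
  \frac{2^{t}}{t!}(\tr\bX'\bX)^{t}=\frac{2^{t}}{t!}\sum_{\kappa}C_{\kappa}(\bX'\bX).
$$
The law of $\bG$ is unchanged by orthogonal factors. Hence, by Lemma
\ref{lem:principle}, the term $\kappa$ on the right is multiplied by
$$
  \frac{\E C_{\kappa}(\bG'\bG)}{C_{\kappa}(\bI_{K})}=\E q_{\kappa}(\bG'\bG)
  =\prod_{i=1}^{K}\E\left(\chi^{2}_{K-i+1}\right)^{k_{i}}=2^{t}\Kk.
$$
The first equality holds because the orthogonal average of $q_{\kappa}$ is the
invariant of $\cP_{\kappa}$ with value $1$ at $\bI_{K}$. The second holds because
$\delta_{i}/\delta_{i-1}$ is the squared distance from the $i$-th column of $\bG$ to
the span of the earlier columns, which given those columns is $\chi^{2}_{K-i+1}$.

Therefore $1/c_{\kappa}=t!\Kk$. Finally take $\bX=\bB'\bY$. Then $\bX'\bX$ has rank at
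most $n$, and its non zero eigenvalues are those of $\bB\bB'\bY\bY'$. \qed

\medskip
The second use of the principle gives the main result. \citet[Theorem 2.2]{DC10}
assume that the power series of $h$ about $\tr\bOm$ is valid at every argument. That is
the case $\rho=\infty$ below.

\begin{thm}\label{th:cone}
Let $0<\rho\leq\infty$, and suppose that $h(y)$ is the sum of its Taylor series about
$\omega$ for all $y\geq0$ with $|y-\omega|<\rho$. Wherever
$\|\bA\|r^{2}+2\|\bB\|r<\rho$, and so everywhere if $\rho=\infty$, the cone density is
\begin{align}
  f_{\bD}(\bD)={}&\frac{2^{n}\pi^{n(N-1+K)/2}\,|\bD|^{N-1+K-2n}
  \prod_{i<j}(D_{i}^{2}-D_{j}^{2})}
  {\Gamma_{n}[\frac{1}{2}K]\,\Gamma_{n}[\frac{1}{2}(N-1)]\,|\bSig|^{K/2}}\nonumber\\
  &\times\sum_{l,t=0}^{\infty}\sum_{\theta,\kappa}\sum_{\phi\in\theta\cdot\kappa}
  \frac{h^{(2t+l)}(\tr\bOm)\,\Delta_{\phi}^{\theta,\kappa}\,C_{\phi}(\bD^{2})\,
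  C_{\phi}^{\theta,\kappa}(\bSig^{-1},\bOm\bSig^{-1})}
  {t!\,l!\Kk C_{\phi}(\bI_{N-1})}.\label{eq:cone}
\end{align}
Here $\theta$ and $\kappa$ are partitions of $l$ and $t$ with at most $N-1$ and $n$
parts, respectively. The series in $(l,t)$ converges absolutely and locally uniformly.
\end{thm}
\noindent\textit{Proof.} By Lemma \ref{lem:polar} and (\ref{eq:model}), we must show
that the series in (\ref{eq:cone}) is the expectation, at
$\bY=\bU\widetilde{\bD}\bH$, of
$$
  h\left(\omega+\tr\bA\bY\bY'-2\tr\bB'\bY\right)=\sum_{l,j=0}^{\infty}
  h^{(j+l)}(\omega)\,\frac{(\tr\bA\bY\bY')^{l}}{l!}\,\frac{(-2\tr\bB'\bY)^{j}}{j!}.
$$
This expansion is dominated by
$\sum_{k}|h^{(k)}(\omega)|(\|\bA\|r^{2}+2\|\bB\|r)^{k}/k!<\infty$, which justifies
averaging term by term and gives the stated convergence.

Let $\bT$ be $\bD$ completed with zeros to a $p\times p$ matrix, so that
$\bY\bY'=\bU\bT^{2}\bU'$. By Lemma \ref{lem:right} and
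$(\tr\bS)^{l}=\sum_{\theta}C_{\theta}(\bS)$, the average over $\bH$ is
$$
  \sum_{l,t=0}^{\infty}\sum_{\theta,\kappa}\frac{h^{(2t+l)}(\omega)}{t!\,l!\Kk}\,
  C_{\theta}(\bT\bU'\bA\bU\bT)\,C_{\kappa}(\bT\bU'\bR\bU\bT).
$$
The \emph{same} matrix $\bU\bT$ acts on $\bA$ and on $\bR$. So, by Lemma
\ref{lem:principle}, the average over $\bU$ multiplies each component
$\Delta_{\phi}^{\theta,\kappa}C_{\phi}^{\theta,\kappa}(\bA,\bR)$ of
$C_{\theta}(\bA)C_{\kappa}(\bR)$ by $C_{\phi}(\bD^{2})/C_{\phi}(\bI_{p})$. This is
(\ref{eq:cone}). \qed

\medskip
\noindent\textit{Remark.} No integral is concealed in the normalisation
(\ref{eq:components}). In coordinates orthonormal for $\tr\bS^{2}$, give the
polynomials of bidegree $(l,t)$ the inner product
$\langle P,Q\rangle=P(\partial)Q/(l!\,t!)$. The actions of $\bT$ and $\bT'$ are
adjoint, so the irreducible summands may be chosen orthogonal. Scale
$C_{\phi}^{\theta,\kappa}$ to have squared norm $C_{\phi}(\bI)$, as the zonal
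polynomials do \citep{R82}. Since
$\langle P,(\tr\bS_{1})^{l}(\tr\bS_{2})^{t}\rangle=P(\bI,\bI)$, the orthogonal
expansion of $(\tr\bS_{1})^{l}(\tr\bS_{2})^{t}$ has the coefficients
$\Delta_{\phi}^{\theta,\kappa}$. Its part in $\cP_{\theta}\otimes\cP_{\kappa}$ is
(\ref{eq:components}).

\medskip
The isotropic version needs no invariant polynomials.

\begin{cor}\label{cor:isocone}
Let $\bSig=\sigma^{2}\bI$. If the Taylor series of $h$ about
$\omega+r^{2}/\sigma^{2}$ represents $h$ for increments of modulus at most
$2r\sqrt{\omega}/\sigma$, then
$$
  f_{\bD}(\bD)=\frac{w(\bD)}{\sigma^{d}}\sum_{t=0}^{\infty}\sum_{\kappa}
  \frac{h^{(2t)}(\omega+r^{2}/\sigma^{2})\,C_{\kappa}(\bD^{2}/\sigma^{2})\,
  C_{\kappa}(\bOm)}{t!\Kk C_{\kappa}(\bI_{p})}.
$$
\end{cor}
\noindent\textit{Proof.} Now $\tr\bA\bY\bY'=r^{2}/\sigma^{2}$ does not depend on
$(\bU,\bH)$, so we expand in the linear term only. The convergence is uniform by Abel's
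theorem. Apply Lemma \ref{lem:right}, and then Lemma \ref{lem:principle} to
$C_{\kappa}$ at $\bR=\bOm/\sigma^{2}$. \qed

\medskip
We turn to the disk density. In polar coordinates
$\bu=(u_{1},\ldots,u_{n-1})$ we have $(d\bD)=r^{n-1}J(\bu)\,dr\,(d\bu)$, where
$J(\bu)=\prod_{i=1}^{n-1}\sin^{n-1-i}u_{i}$. \citet[Theorem 2.3]{DC10} integrate a
series in $r$ term by term without stating a condition. Some condition is needed
(Section \ref{sec:example}), and (\ref{eq:fubini}) below is the absolute convergence
that justifies this step.

\begin{thm}\label{th:disk}
Suppose that, for almost every $s>0$, the Taylor series of $h$ about $s^{2}+\omega$
represents $h$ for increments of modulus at most $2s\sqrt{\omega}$, and that
\begin{equation}\label{eq:fubini}
  \int_{0}^{\infty}s^{d-1}\sum_{t=0}^{\infty}\frac{(2s\sqrt{\omega})^{2t}}{(2t)!}
  \left|h^{(2t)}(s^{2}+\omega)\right|ds<\infty.
\end{equation}
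Put $I_{t}=\int_{0}^{\infty}s^{d+2t-1}h^{(2t)}(s^{2}+\omega)\,ds$. For any number of
landmarks, the disk density is
\begin{align}
  f_{\bW}(\bW)={}&\frac{\pi^{nK/2}\,|\bW|^{N-1+K-2n}
  \prod_{i<j}(W_{i}^{2}-W_{j}^{2})\,J(\bu)}
  {\Gamma_{n}[\frac{1}{2}K]\,|\bSig|^{K/2}}\nonumber\\
  &\times\sum_{t=0}^{\infty}\sum_{\kappa}\frac{I_{t}}{t!\Kk}
  \int_{\mathcal{V}_{n,N-1}}\frac{C_{\kappa}(\bOm\bSig^{-1}\bV'\bW^{2}\bV)}
  {(\tr\bSig^{-1}\bV'\bW^{2}\bV)^{d/2+t}}\,(\bV d\bV').\label{eq:disk}
\end{align}
\end{thm}
\noindent\textit{Proof.} Let $\bY=\bU\widetilde{\bW}\bH$, let $\bV'$ consist of the
first $n$ columns of $\bU$, and put
$$
  a=\tr\bA\bY\bY'=\tr\bSig^{-1}\bV'\bW^{2}\bV,\qquad x=a^{-1/2}\tr\bB'\bY.
$$
By the Cauchy--Schwarz inequality, $|x|\leq\sqrt{\omega}$. The function $w$ is
homogeneous of degree $d-n$. So Lemma \ref{lem:polar} and the substitution
$s=r\sqrt{a}$ give, for every generator,
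\begin{equation}\label{eq:radial}
  f_{\bW}(\bW)=\frac{w(\bW)J(\bu)}{|\bSig|^{K/2}}\,
  \E\left[a^{-d/2}\int_{0}^{\infty}s^{d-1}h(s^{2}+\omega-2sx)\,ds\right].
\end{equation}
The map $\bH\to-\bH$ fixes $a$ and reverses the sign of $x$. Thus the inner integral may
be replaced by its even part in $x$, which by (\ref{eq:fubini}) is the uniformly
convergent series $\sum_{t}I_{t}(2x)^{2t}/(2t)!$. As $a$ is bounded away from zero, we
may average term by term. By Lemma \ref{lem:right}, the average of $(2x)^{2t}/(2t)!$
over $\bH$ is
$$
  a^{-t}\sum_{\kappa}\frac{C_{\kappa}(\bR\bV'\bW^{2}\bV)}{t!\Kk}.
$$
The remaining average is the integral against $(\bV d\bV')$ divided by the volume of
$\mathcal{V}_{n,p}$, and (\ref{eq:disk}) follows. \qed

\medskip
When $d$ is even, the denominator in the integral equals
$\sum_{\theta}C_{\theta}(\bSig^{-1}\bV'\bW^{2}\bV)$, summed over the partitions of
$d/2+t$. This is the case, and the form, stated by \citet{DC10}.

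\begin{cor}\label{cor:isodisk}
Under the hypotheses of Theorem \ref{th:disk}, if $\bSig=\sigma^{2}\bI$ then
$$
  f_{\bW}(\bW)=w(\bW)J(\bu)\sum_{t=0}^{\infty}\sum_{\kappa}
  \frac{I_{t}\,C_{\kappa}(\bW^{2})\,C_{\kappa}(\bOm)}{t!\Kk C_{\kappa}(\bI_{p})}.
$$
\end{cor}
\noindent\textit{Proof.} Here $a=\sigma^{-2}$, and all the powers of $\sigma$ in
(\ref{eq:disk}) cancel. Apply Lemma \ref{lem:principle} to $C_{\kappa}$. \qed

\section{Central Case}\label{sec:central}

Now let $\bmu=\mathbf{0}$, so that $\bB=\mathbf{0}$ and $\omega=0$.

\begin{cor}
Under the hypotheses of Theorem \ref{th:cone}, the central cone density is
$$
  f_{\bD}(\bD)=\frac{w(\bD)}{|\bSig|^{K/2}}\sum_{l=0}^{\infty}\sum_{\theta}
  \frac{h^{(l)}(0)\,C_{\theta}(\bSig^{-1})\,C_{\theta}(\bD^{2})}
  {l!\,C_{\theta}(\bI_{p})}.
$$
\end{cor}
\noindent\textit{Proof.} Only $t=0$ contributes to (\ref{eq:cone}), and then
(\ref{eq:components}) has the single component $C_{\theta}$. \qed

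\begin{cor}
The central disk density is the same for every generator, smooth or not:
$$
  f_{\bW}(\bW)=\frac{\Gamma(d/2)\,w(\bW)J(\bu)}{2\pi^{d/2}\,|\bSig|^{K/2}}\,
  \E\left[(\tr\bSig^{-1}\bV'\bW^{2}\bV)^{-d/2}\right],
$$
where $\bV$ is uniform on $\mathcal{V}_{n,p}$.
\end{cor}
\noindent\textit{Proof.} Set $x=\omega=0$ in (\ref{eq:radial}). Since $f$ integrates to
one, $\int_{0}^{\infty}s^{d-1}h(s^{2})\,ds=\Gamma(d/2)/(2\pi^{d/2})$. \qed

\section{Example: Kotz and Pearson VII generators}\label{sec:example}

Let $h(y)=Q(y)e^{-cy}$, with $Q$ a polynomial and $c>0$. This covers the Gaussian model
and the two Kotz models that \citet{DC10} fit to the mouse vertebra data. The function
$h$ is entire, so (\ref{eq:cone}) holds for all $\bD$. With
$Q^{*}=\max_{i}|Q^{(i)}|$, Leibniz's rule gives
$|h^{(j)}(y)|\leq(1+c)^{j}Q^{*}(y)e^{-cy}$. The left side of (\ref{eq:fubini}) is then
at most
$$
  \int_{0}^{\infty}s^{d-1}Q^{*}(s^{2}+\omega)\,e^{-cs^{2}}
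  \cosh\left(2(1+c)s\sqrt{\omega}\right)ds<\infty,
$$
so (\ref{eq:disk}) holds too.

For the Pearson VII generator $h(y)\propto(1+y/c)^{-b}$, with $c>0$ and $b>d/2$, the
Taylor series about $y$ has radius $c+y$. At $y=s^{2}+\omega$ this exceeds
$2s\sqrt{\omega}$. The even derivatives are positive, so the left side of
(\ref{eq:fubini}) equals
$$
  \frac{1}{2}\int_{0}^{\infty}s^{d-1}
  \left\{h\left((s-\sqrt{\omega})^{2}\right)+
  h\left((s+\sqrt{\omega})^{2}\right)\right\}ds<\infty.
$$
Hence (\ref{eq:disk}) holds, and Theorem \ref{th:cone} applies with $\rho=c+\omega$.

Finally, the convergence hypotheses cannot simply be omitted. For the Pearson VII model
with $\bmu=\mathbf{0}$ and $\bSig=\bI$, the series in (\ref{eq:cone}) is
$\sum_{l}h^{(l)}(0)r^{2l}/l!$, which diverges for $r^{2}>c$. For the entire generator
$h(y)\propto e^{-y}(2+\sin e^{y})$, the second derivative is proportional to
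$-e^{y}\sin e^{y}+O(1)$, and the integral $I_{1}$ in (\ref{eq:disk}) diverges. In such
cases the densities are still given by Lemma \ref{lem:polar} and by (\ref{eq:radial}).

\end{document}
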